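# Momentum Separates Error Feedback Algorithms in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback allows distributed first-order methods to use biased compression. When the server takes gradient steps, classic Error Feedback (EF) and EF21 share one worst-case rate for every number of agents, and numerical evidence suggests that EControl does no better. This paper asks whether these coincidences survive momentum. We determine, up to absolute constants, the best complexity that each method can reach with a linear constant-coefficient server of arbitrary finite memory. At a fixed compression level and condition number $\kappa$, it is $\kappa^{2/3}$ for EF21 and $\kappa^{1/2}$ for EControl. For EF it is $\kappa^{1/2}$ with one agent and $\kappa^{3/4}$ with two or more. The dependence on the compression level is also tight, and one momentum buffer always suffices.

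## 1 Introduction

In distributed training, sending gradients often costs more than computing them. Consider

$$\min_{x}\ f(x):=\frac1n\sum_{i=1}^n f^{(i)}(x),$$

where agent $i$ holds $f^{(i)}$ and sends one compressed vector per round to a server.

**Assumption 1.1 (Contractive compressor).** For some $\epsilon\in(0,1)$, the compressor satisfies $\mathbb E\|v-\mathcal C(v)\|^2\le\epsilon\|v\|^2$ for all $v$. Its randomness is fresh at each round and may be shared between agents.

Algorithm 1 lists three standard rules for the agents: EF (Seide et al., 2014), EF21 (Richtárik et al., 2021) and EControl (Gao et al., 2023).

**Algorithm 1 (Agent rules; superscripts $(i)$ omitted).** At round $k$, the agent computes its local gradient $g_k$ at $x_k$ and transmits $\mathcal C(v_k)$. The residual is $e_k=v_k-\mathcal C(v_k)$. Initially $e_{-1}=d_{-1}=b_0=0$.

| Rule | Input $v_k$ | Gradient estimate $d_k$ |
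|---|---|---|
| EF | $g_k+e_{k-1}$ | $\mathcal C(v_k)$ |
| EF21 | $g_k-d_{k-1}$ | $d_{k-1}+\mathcal C(v_k)$ |
| EControl, gain $\sigma\ge0$ | $g_k-d_{k-1}+b_k$ | $d_{k-1}+\mathcal C(v_k)$; then $b_{k+1}=b_k+\sigma(g_k-d_k)$ |

From now on, symbols without a superscript denote averages over the agents.

Berg Thomsen et al. (2025; 2026) analyzed the server $x_{k+1}=x_k-\eta d_k$ on smooth strongly convex functions. Under common regularity parameters, they found three coincidences:

- EF21 has the same optimal rate as EF, where EF requires a shared minimizer.
- This rate does not depend on $n$.
- Numerically, the best gain for EControl is $\sigma=0$, which gives EF21.

The common complexity is of order $\kappa/\delta$, where $\delta:=1-\sqrt\epsilon$. *Are these coincidences properties of the agents' rules, or of the gradient step?* To find out, we leave the agents unchanged and optimize over the server.

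### 1.1 Contributions

We allow any linear server recursion with constant coefficients. All three coincidences then fail by polynomial factors.

| Agents | EF (shared minimizer) | EF21 | EControl |
|---|---|---|---|
| $n=1$ | $\sqrt\kappa/\delta$ | $(\sqrt\kappa+\epsilon^{1/3}\kappa^{2/3})/\delta$ | $\sqrt\kappa/\delta$ |
| $n\ge2$ | $(\sqrt\kappa+\epsilon^{1/2}\kappa^{3/4})/\delta$ | $(\sqrt\kappa+\epsilon^{1/3}\kappa^{2/3})/\delta$ | $\sqrt\kappa/\delta$ |

*Table 1: Rounds per constant-factor reduction of the error, with the best server.*

**Meaning of tightness.** Each entry is an upper and a lower bound up to absolute constants, for all $\kappa>1$ and $\epsilon\in(0,1)$. The constants are not optimized. The lower bounds concern the actual iterates from the standard initialization, so they are not restricted to a class of Lyapunov functions.

**Detailed contributions and outline.**

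1. Section 2.1 shows that, with two or more agents, neither heavy-ball nor Nesterov momentum accelerates EF or EF21.
2. Sections 3.1 and 3.2 give servers that do accelerate EF21 and EF, and show that no amount of memory improves their order.
3. Section 3.3 fully accelerates EControl, with one gradient and one compressed message per round.

## 2 Background

### 2.1 Non-Acceleration of Classical Momentum

The obvious servers to try are

$$x_{k+1}=x_k+m(x_k-x_{k-1})-\eta d_k-\eta m'(d_k-d_{k-1}),\qquad x_{-1}=x_0,\tag{1}$$

with $m'=0$ (heavy ball) or $m'=m$ (Nesterov). Let $\rho$ denote the worst-case linear rate, defined in Section 2.3.

**Proposition 2.1.** *Let $n\ge2$ agents run EF or EF21. For every $\eta>0$ and $m\in[0,1)$, if either version of (1) has $\rho<1$, then $1/(1-\rho)\ge\epsilon(\kappa-1)/24$.*

The proof is in Appendix A.7.

### 2.2 Related Work

Momentum has been combined with EF21 for nonconvex and stochastic problems (Fatkhullin et al., 2021; 2023). The accelerated methods we know for contractive compressors change the communication protocol:

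- Qian et al. (2021) use occasional uncompressed messages.
- He et al. (2023), following Huang et al. (2022), send many messages per gradient. They reach $\sqrt\kappa/\delta$ up to logarithmic factors and prove a lower bound of this order for zero-respecting algorithms.
- Gao et al. (2025) send two messages per round and obtain acceleration for convex problems, with a factor $\delta^{-2}$. They note that their analysis does not accelerate plain EF, and they leave the acceleration of EControl open.

Theorem 3.3 settles the deterministic strongly convex case of that last question. To our knowledge, the exponents $2/3$ and $3/4$ are new, both as upper and as lower bounds.

Our lower bounds use the multipliers of O'Shea and of Zames and Falb (1968). Lessard et al. (2016) applied them to optimization, Freeman (2018) gave noncausal versions for rates, and Gannot (2020) treated relative gradient errors. Lessard and Seiler (2019) bounded the rates that a fixed multiplier can certify.

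The closest precedent for Lemma A.2 is Kharitenko and Scherer (2022), who showed that these multipliers are necessary for robust stability when the dimension is unrestricted. Our rotating trajectories also resemble the cycles of Goujaud et al. (2023). Lemma A.1 extends the gain-margin argument for quadratics (Ugrinovskii et al., 2023).

### 2.3 Assumptions and Notations

Each $f^{(i)}$ belongs to the class $\mathcal F_{\mu,L}$ of $L$-smooth, $\mu$-strongly convex functions, with $\kappa=L/\mu>1$. The minimizer of $f$ is $x_\star$. For EF, and only for EF, we assume *statistical homogeneity*: $x_\star$ minimizes every $f^{(i)}$. Without it, EF can cycle (Berg Thomsen et al., 2026).

**Definition 2.2 (Stationary server).** A stationary server computes

$$x_k=x_0-\sum_{j=1}^k\eta_j\,d_{k-j},$$

where the $\eta_j$ are real, $\eta_1\ne0$, and $K(\zeta):=\sum_{j\ge1}\eta_j\zeta^{-j}$ is rational.

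Rationality means that the server runs a constant-coefficient recursion on finitely many buffers. The condition $\eta_1\neq0$ means that it uses the newest message. The coefficients and the number of buffers may depend on $\mu,L,\epsilon$ and $n$. For a given agent rule, define

$$\rho(K):=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x_k-x_\star\|^2\big)^{1/k},\qquad T:=\inf_{K:\ \rho(K)<1}\ \frac1{1-\rho(K)}.$$

The supremum runs over dimensions, admissible functions, compressors and starting points. For EControl, the infimum also runs over $\sigma\ge0$. Finally, set

$$\Psi_\theta:=\sqrt\kappa\,(1+\epsilon\sqrt\kappa)^\theta,\qquad \mathcal E_k:=\frac1n\sum_i\|e_k^{(i)}\|^2 .$$

### 2.4 Methodology

The upper bounds come from explicit Lyapunov functions. We write them in the normalization $\mu=1$, $x_\star=0$, $f(x_\star)=0$, which is obtained by translating and rescaling.

For the lower bounds, we show that every convergent server admits a multiplier certificate. The multiplier has the form of one minus the characteristic function of a killed random walk. Its Wiener–Hopf factorization and Harnack's inequality reduce the certificate to scalar inequalities at two real points. The memory of the server does not enter these inequalities.

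## 3 Main Results

### 3.1 Error Feedback 21

The following server has the form of quasi-hyperbolic momentum (Ma and Yarats, 2019). It combines a gradient step of order $\delta/L$ with a slowly updated buffer.

**Algorithm 2.** Given $\Psi$, set $a=\delta/(120\Psi)$, $t=\Psi/(3\kappa)$ and $w_0=0$. Iterate

$$x_{k+1}=x_k+a\,(w_k-t\,d_k/\mu),\qquad w_{k+1}=(1-a)w_k-a\,d_k/\mu .$$

Its analysis uses

$$U_k:=(2-t)f(x_k)+\frac{\|x_k+w_k\|^2}{2(1+t)}+\frac12\|w_k-tg_k\|^2 .$$

**Theorem 3.1.** *For EF21 and every $n\ge1$,*

$$\frac{\Psi_{1/3}}{250\,\delta}\le T\le\frac{480\,\Psi_{1/3}}{\delta}.$$

*For Algorithm 2 with $\Psi=\Psi_{1/3}$, the function $\mathcal V_k=U_k+(12a/\delta+2t^2)\mathcal E_k$ satisfies $\mathbb E\mathcal V_{k+1}\le(1-a/4)\,\mathbb E\mathcal V_k$.*

The proof is in Appendices A.1 and A.6.

**Remark 1.** The lower bound needs stationarity. If the server holds its iterate for $H$ rounds, EF21 becomes the repeated compression of Huang et al. (2022), with parameter $\epsilon^H$. For $\kappa\ge16$ and $H=\lceil\log\kappa/(4\delta)\rceil$, we have $\epsilon^H\le\kappa^{-1/2}$. Theorem 3.1 then gives complexity $O(\sqrt\kappa\log\kappa/\delta)$. Thus, at fixed $\epsilon$, periodic coefficients beat all constant ones by a polynomial factor.

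### 3.2 Classic Error Feedback under Statistical Homogeneity

For EF we slow down both sequences of Nesterov's method, which is the case $\lambda=1$ below. The resulting form resembles the continuized method of Even et al. (2021).

**Algorithm 3.** Given $\Psi$, set $\alpha=\delta/(13\Psi)$, $\lambda=\alpha\sqrt\kappa$ and $y_0=z_0=x_0$. Iterate

$$y_{k+1}=y_k+\lambda\Big(x_k-y_k-\frac{d_k}L\Big),\quad z_{k+1}=z_k+\alpha\Big(x_k-z_k-\frac{d_k}\mu\Big),\quad x_{k+1}=\frac{\lambda y_{k+1}+\alpha z_{k+1}}{\lambda+\alpha}.$$

**Theorem 3.2.** *Let $\theta=0$ if $n=1$, and $\theta=1/2$ if $n\ge2$. For EF,*

$$\frac{\Psi_\theta}{250\,\delta}\le T\le\frac{39\,\Psi_\theta}{\delta}.$$

*For Algorithm 3 with $\Psi=\Psi_\theta$, the function*

$$\mathcal V_k=\Big(1-\alpha+\frac\alpha{2\lambda}\Big)f\Big(y_k-\frac\lambda\kappa e_{k-1}\Big)+\frac12\|z_k-\alpha e_{k-1}\|^2+\frac{20\lambda^3}{\kappa\delta}\mathcal E_{k-1}$$

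*satisfies $\mathbb E\mathcal V_{k+1}\le(1-\alpha/3)\,\mathbb E\mathcal V_k$.*

The proof is in Appendices A.2, A.3 and A.6. For large $\kappa$, EF is therefore faster than EF21 with one agent and slower with two. The lower bound exploits components of the local gradients that cancel in the average but still permit compression errors.

### 3.3 Error Control

**Theorem 3.3.** *For EControl and every $n\ge1$,*

$$\frac{\sqrt\kappa}{250\,\delta}\le T\le\frac{600\sqrt\kappa}{\delta}.$$

*Take $\sigma=\delta/8$ and Algorithm 2 with $\Psi=\sqrt\kappa$. With $\mathcal H_k:=\mathcal E_k+\frac1n\sum_i\|b_k^{(i)}\|^2$, the function*

$$\mathcal V_k=U_k-\tfrac t5\langle b_k,x_k+2w_k\rangle+64t^2\mathcal H_k$$

*satisfies $\mathcal V_k\ge\frac34U_k$ and $\mathbb E\mathcal V_{k+1}\le(1-a/5)\,\mathbb E\mathcal V_k$.*

The proof is in Appendices A.1 and A.3. The gain $\sigma$, which appears to bring no benefit with gradient steps, lowers the exponent from $2/3$ to $1/2$.

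## 4 Conclusion

The agreement between EF, EF21 and EControl is a feature of the gradient step. With the best stationary server, their complexities have exponents $1/2$, $2/3$ and $3/4$, and the number of agents matters for EF.

The lower bounds are worst-case over Assumption 1.1 and concern servers that see only the averaged message. We have not determined the exponents for a specific compressor such as Top-$K$, or for EF with a nonstationary server.

## Organization of the Appendix

Appendices A.1 and A.2 prove the upper bounds. Appendices A.3–A.6 prove the lower bounds, and Appendix A.7 proves Proposition 2.1.

## A Proofs

In A.1 and A.2 we use the normalization of Section 2.4 and drop the index $k$. A superscript $+$ marks the next value, $\Delta$ is the increment, and expectations are conditional on the past. Young's inequality and strong convexity give

$$\epsilon\|p+q\|^2\le(1-\delta)\|p\|^2+\frac\epsilon\delta\|q\|^2,\qquad \langle x,g\rangle\ge f(x)+\tfrac12\|x\|^2\ge\|x\|^2.\tag{2}$$

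### A.1 Upper Bounds in Theorems 3.1 and 3.3

**A common estimate.** In both theorems $\sqrt\kappa\le\Psi\le2^{1/3}\kappa^{2/3}$, so

$$t\le\tfrac12,\qquad a\le\frac{\delta t}{40},\qquad \frac{t}{2a\kappa}=\frac{180t^2}\delta .$$

Set $u=g-d$, $z=x+w$, $y=w-tg$, and

$$\mathcal G=\frac1n\sum_i\|\Delta g^{(i)}\|^2,\qquad D=\langle\Delta g,\Delta x\rangle,\qquad R=\langle x,g\rangle+\|w\|^2+t(1-t)\|g\|^2 .$$

Cocoercivity gives $\|\Delta g\|^2\le\mathcal G\le\kappa D$. By (2),

$$\tfrac13(\|x\|^2+\|z\|^2)\le U\le 2f(x)+\|x\|^2+2\|w\|^2+t^2\|g\|^2\le2R.\tag{3}$$

The increments are $\Delta x=a(y+tu)$, $\Delta z=-a(1+t)d$ and $\Delta y=-a(w+d)-t\Delta g$. Therefore

$$\begin{aligned}
\Delta f&\le\langle g^+,\Delta x\rangle=a\langle g,w-tg+tu\rangle+D,\\
\frac{\Delta\|z\|^2}{2(1+t)}&\le-a\langle x+w,g-u\rangle+a^2\|d\|^2,\\
\tfrac12\Delta\|y\|^2&\le-a\langle w-tg,w+g-u\rangle-\tfrac taD+t^2\langle u,\Delta g\rangle+a^2\|w+d\|^2+t^2\mathcal G .
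\end{aligned}$$

Add these with weights $2-t,1,1$. The terms in $\langle g,w\rangle$ cancel, leaving

$$\begin{aligned}\Delta U\le{}&-aR+a\langle u,x+2w+t(1-t)g\rangle+a^2\big(3\|w\|^2+5\|g\|^2+5\|u\|^2\big)\\&-(t/a-2)D+t^2\big(\|u\|\sqrt{\mathcal G}+\mathcal G\big).\end{aligned}$$

We have $a(3\|w\|^2+5\|g\|^2)\le R/4$, $\ t/a-2\ge t/(2a)$, and $\|u\|\sqrt{\mathcal G}\le\delta\|u\|^2/2+\mathcal G/(2\delta)$. Hence

$$\Delta U\le-\tfrac{3a}4R+a\langle u,x+2w+t(1-t)g\rangle+\tfrac35\delta t^2\|u\|^2-\frac{178t^2}\delta\mathcal G.\tag{4}$$

**EF21.** Here $u=e$, so the inner product in (4) is at most $R/4+6\mathcal E$. The next input of agent $i$ is $e^{(i)}+\Delta g^{(i)}$. By (2),

$$\mathbb E\mathcal E^+\le(1-\delta)\mathcal E+\epsilon\mathcal G/\delta.$$

Let $c=12a/\delta+2t^2$. Since $\Psi^3\ge\epsilon\kappa^2$, we have $12a\epsilon/\delta=\epsilon/(10\Psi)\le t^2$, and so $c\epsilon\le3t^2$. The total coefficient of $\mathcal G$ is therefore negative, and

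$$\mathbb E\Delta\mathcal V\le-\tfrac a2R-\tfrac\delta2c\,\mathcal E\le-\tfrac a4\mathcal V .$$

By (3), $\rho\le1-a/4$.

**EControl.** Now $a=\delta t/40$ and $a/\sigma=t/5$. Each agent satisfies

$$u=e-b,\qquad b^+=(1-\sigma)b+\sigma e,\qquad v^+=e+\Delta g+\sigma u .$$

Thus $\|u\|^2\le2\mathcal H$ and $\|b\|^2,\|b^+\|^2\le\mathcal H$. By (2),

$$\mathbb E\mathcal E^+\le(1-\delta)\mathcal E+2\mathcal G/\delta+\delta\mathcal H/16.$$

Adding the convexity bound for each $\|b^{(i)+}\|^2$ gives

$$\mathbb E\mathcal H^+\le(1-\delta/16)\mathcal H+2\mathcal G/\delta.\tag{5}$$

Let $J=\frac t5\langle b,x+2w\rangle$. Since $\Delta b=\sigma u$ and $\Delta(x+2w)=-a(w+(2+t)d)$,

$$\begin{aligned}a\langle u,x+2w+t(1-t)g\rangle-\Delta J&=\tfrac{at}5\langle b^+,w+(2+t)d\rangle+at(1-t)\langle u,g\rangle\\
&\le at\sqrt{\mathcal H}\,(\|w\|+2\|g\|)+at\mathcal H\\&\le\tfrac a4R+10at\mathcal H .\end{aligned}$$

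With (4) and (5), this yields $\mathbb E\Delta\mathcal V\le-\frac a2R-2\delta t^2\mathcal H$.

Finally, $\|x+2w\|^2=\|2z-x\|^2\le15U$ by (3), so $|J|\le U/4+t^2\mathcal H$. Hence $\frac34U\le\mathcal V\le\frac52R+65t^2\mathcal H$, and $\mathbb E\Delta\mathcal V\le-\frac a5\mathcal V$. ∎

### A.2 Upper Bound in Theorem 3.2

Write $e=e_{k-1}$ and $\mathcal E=\mathcal E_{k-1}$, so that $d=g+e-e^+$. Following the virtual-iterate technique of Stich et al. (2018), set $\tilde y=y-\lambda e/\kappa$ and $\tilde z=z-\alpha e$. With $\bar z=(1-\alpha)\tilde z+\alpha x$,

$$\tilde y^+=(1-\lambda)\tilde y+\lambda\Big(x-\frac{g+\lambda e}\kappa\Big),\quad \tilde z^+=\bar z-\alpha(g+\alpha e),\quad \lambda(x-\tilde y)+\alpha(x-\tilde z)=2\alpha^2e.\tag{6}$$

Convexity, smoothness and Young's inequality give

$$\begin{aligned}
f(\tilde y^+)&\le(1-\lambda)f(\tilde y)+\lambda f(x)-\frac\lambda{2\kappa}\|g\|^2+\frac{\lambda^3}{2\kappa}\|e\|^2,\\
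\tfrac12\|\tilde z^+\|^2&\le\tfrac12\big(1+\tfrac\alpha2\big)\big((1-\alpha)\|\tilde z\|^2+\alpha\|x\|^2\big)-\alpha\langle\bar z,g\rangle+\alpha^2\|g\|^2+(\alpha^3+\alpha^4)\|e\|^2 .
\end{aligned}$$

By the last identity in (6),

$$\begin{aligned}-\alpha\langle\bar z,g\rangle&=-\alpha\langle x,g\rangle+(1-\alpha)\langle2\alpha^2e+\lambda(\tilde y-x),g\rangle\\
&\le-\alpha f(x)-\tfrac\alpha2\|x\|^2+(1-\alpha)\lambda\big(f(\tilde y)-f(x)\big)+\frac\lambda{8\kappa}\|g\|^2+\frac{8\lambda^3}\kappa\|e\|^2 .\end{aligned}$$

Let $\tilde U$ be the sum of the first two terms of $\mathcal V$. Its weight on $f(\tilde y)$ lies in $[1,3/2]$. Using $\alpha^2=\lambda^2/\kappa$, $\lambda\le1/13$ and $\|x\|^2\le2f(x)$, we obtain

$$\Delta\tilde U\le-\frac\alpha3\tilde U-\frac\alpha4f(x)-\frac\lambda{4\kappa}\|g\|^2+\frac{10\lambda^3}\kappa\mathcal E .$$

Set $\Gamma=\frac1n\sum_i\|g^{(i)}\|^2$. By (2), $\mathbb E\mathcal E^+\le(1-\delta)\mathcal E+\epsilon\Gamma/\delta$. Therefore

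$$\mathbb E\Delta\mathcal V\le-\frac\alpha3\mathcal V-\frac\alpha4f(x)-\frac\lambda{4\kappa}\|g\|^2+\frac{20\lambda^3\epsilon}{\kappa\delta^2}\Gamma .$$

- If $n=1$, then $\Gamma=\|g\|^2$. The last term is absorbed because $80\lambda^2\le\delta^2$.
- If $n\ge2$, statistical homogeneity gives $\Gamma\le2\kappa f(x)$. The last term is absorbed because $160\lambda^2\epsilon\sqrt\kappa\le\delta^2$.

By (6), $\|x\|^2$ is at most a constant multiple of $\mathcal V$. Hence $\rho\le1-\alpha/3$. ∎

### A.3 Constraints from Quadratic Functions

For the rest of the appendix, fix a server with $\rho(K)<1$. Choose $r\in(\sqrt{\rho(K)},1)$ such that $K$ has no pole on $|\zeta|=r$. Put $\tau=1-r$ and $\Omega=\{|\zeta|\ge r\}\cup\{\infty\}$. The map $\zeta\mapsto r/\zeta$ identifies $\Omega$ with the closed unit disc.

Since $r$ can be arbitrarily close to $\sqrt{\rho(K)}$, a uniform bound $1/\tau\ge X$ implies $1/(1-\rho(K))\ge X/2$.

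In terms of the transforms $\sum_k(\cdot)_k\zeta^{-k}$, each rule reads

$$d=g-\beta e,\qquad v=e+\gamma d,$$

with the following coefficients.

| | EF | EF21 | EControl |
|---|---|---|---|
| $\beta$ | $1-1/\zeta$ | $1$ | $(\zeta-1)/(\zeta-1+\sigma)$ |
| $\gamma$ | $1$ | $1-1/\zeta$ | $1-1/\zeta$ |

For $\omega\in[0,1)$, write $F[\omega]$ for the value of $F$ at $\zeta=1/(1-\omega)$, and put $\ell=1+\omega/\tau$. Suppose $F$ is analytic inside $\Omega$, real on the real axis, and satisfies $\operatorname{Re}F\ge0$. Harnack's inequality then gives

$$F[0]\le\frac{1+r}{1-r}\cdot\frac{1-r(1-\omega)}{1+r(1-\omega)}\,F[\omega]\le2\ell\,F[\omega].\tag{7}$$

**Lemma A.1.** *The following hold for all three rules.*

*(i) For $h\in[\mu,L]$, the function $S_h=1/(1+hK)$ is analytic on $\Omega$, and $S_h(1)=0$. The function $G=(1+LK)/(1+\mu K)$ is analytic on $\Omega$, omits $(-\infty,0]$, and has $G(1)=\kappa$.*

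*(ii) There are $0<\omega_0\le\omega_1<1$, with $\delta\le\omega_1\le2\delta$, such that $LK[\omega_0]=1$ and $|LK[\omega_1]|\le1$. At both points, $G\le2$ and $\ell\le3\delta/\tau$.*

*Proof.* On $\mathbb C\cong\mathbb R^2$, take $f^{(i)}(x)=h|x|^2/2$ and $\mathcal C(v)=(1-c)v$, where $c$ is complex and $|c|\le\sqrt\epsilon$. Then

$$\sum_kx_k\zeta^{-k}=\frac{x_0\zeta}{\zeta-1}\,S_h\,\frac{1-c+c\beta\gamma}{1-c\,\Theta_h},\qquad\Theta_h:=1-\beta\gamma S_h.\tag{8}$$

This function has no pole in $\Omega$, because $r^2>\rho(K)$.

(i) Taking $c=0$ proves the claims on $S_h$. Hence $G=\kappa-(\kappa-1)S_\mu$ is analytic, with $G(1)=\kappa$. If $G=-s\le0$ somewhere, then $1+hK=0$ there for $h=(L+s\mu)/(1+s)$, which is impossible.

(ii) Suppose $|\Theta_L|>1/\sqrt\epsilon$ somewhere in $\Omega$. Then this also holds at a point where $K$ and $\beta\gamma$ are finite and nonzero. Choose $c=1/\Theta_L$ at that point. There $1-c+c\beta\gamma=c\beta\gamma(1-S_L)\ne0$, so (8) has a pole, a contradiction.

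Thus $\sqrt\epsilon\,|\Theta_L|\le1$ on $\Omega$. Since $\Theta_L(\infty)=0$, Schwarz's lemma gives $\sqrt\epsilon\,|\Theta_L(\zeta)|\le r/|\zeta|$.

At $\zeta=1$, this gives $\tau\le\delta$. At $\omega_1:=2\delta/(1+\delta)$, it gives $\beta\gamma S_L\ge\omega_1/2$. Since $0<\beta\gamma\le\omega_1$ there, $S_L[\omega_1]\ge1/2$, that is, $-1<LK[\omega_1]\le1$. As $S_L[0]=0$, continuity provides $\omega_0\in(0,\omega_1]$ with $S_L[\omega_0]=1/2$. The bounds on $G$ and $\ell$ follow. ∎

Applying (7) to $\sqrt G$ at $\omega_1$ gives $\sqrt\kappa\le6\sqrt2\,\delta/\tau$, so

$$\frac1\tau\ge\frac{\sqrt\kappa}{9\delta}.\tag{9}$$

This proves the lower bounds for EControl and for EF with $n=1$.

### A.4 Every Convergent Server Admits a Multiplier

From here on, the rule is EF or EF21, so $\beta\gamma=1-1/\zeta$. A *mode* at $\zeta\in\Omega$ is a triple $(x,g,e)\in\mathbb C^3$ of one of two kinds.

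- A *common mode* satisfies $x=-K(\zeta)(g-\beta e)$. At a pole of $K$, this means $g=\beta e$ with $x$ arbitrary.
- A *differential mode* has $x=0$, with $g$ and $e$ arbitrary. These modes are allowed only when $n\ge2$.

To each mode we attach

$$p=g-\mu x,\qquad q=Lx-g,\qquad v=\gamma g+e/\zeta .$$

**Lemma A.2.** *There exist $\nu>0$ and $M(\zeta)=1-\sum_{j\in\mathbb Z\setminus\{0\}}\pi_j(\zeta/r)^j$, with $\pi_j\ge0$ and $\sum_j\pi_j<1$, such that every mode on $|\zeta|=r$ satisfies*

$$\operatorname{Re}\big(M(\zeta)\,\bar p\,q\big)+\nu\big(\epsilon|v|^2-|e|^2\big)\le0.\tag{10}$$

*Proof.* For $j\neq0$, let $c_j=(r^j+r^{-j})/2>1$. For a mode on the circle, define

$$Q_j=\operatorname{Re}\Big[\bar pq\Big(1-\frac{(\zeta/r)^j}{c_j}\Big)\Big],\qquad Q_\infty=\operatorname{Re}\bar pq,\qquad Q_{\mathcal C}=\epsilon|v|^2-|e|^2 .$$

We claim that no finite family of modes makes all the sums $\sum Q_j$, $\sum Q_\infty$ and $\sum Q_{\mathcal C}$ strictly positive. Suppose such a family exists. Steps 1–3 turn it into an instance whose rate is at least $r^2$.

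Discard any differential mode with $v=0$, since its contributions are nonpositive. Some mode has $x\ne0$, since $Q_\infty=-|g|^2$ when $x=0$.

*Step 1: one complex coordinate per mode.* We construct sequences that satisfy the linear equations of the agents and the server, including their initialization.

Take a minimal realization of the server,

$$\xi_{k+1}=F\xi_k+\mathbf b\,d_k,\qquad x_k=x_0-\mathbf c^\top\xi_k,\qquad \xi_0=0,$$

of order $N\ge1$. It is controllable, and $F$ has no eigenvalue of modulus $r$.

For a common mode, set $x_0=0$ and give every agent $(g_k,e_k)=\zeta^k(g,e)$. Then modify $g_0,\dots,g_{N-1}$, and hence $d_0,\dots,d_{N-1}$, so that

$$\xi_N=\zeta^N(\zeta I-F)^{-1}\mathbf b\,(g-\beta e).$$

Controllability makes this possible. It follows that $x_k=\zeta^kx$ for $k\ge N$.

For a differential mode, take $(g_k,e_k)=\zeta^k(g,e)$ and modify $g_0$ so that $v_0,v_1\ne0$. Give the $n$ agents these sequences multiplied by the $n$ distinct $n$th roots of unity. All averages vanish, so $x_k=0$ in this coordinate.

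Fix an agent and collect its coordinates into vectors, with the real inner product. Let $p_k=g_k-\mu x_k$ and $q_k=Lx_k-g_k$. Add an index $\star$ with $p_\star=q_\star=0$. We want

$$I_{kl}:=\tfrac12\langle p_k,q_k\rangle+\tfrac12\langle p_l,q_l\rangle-\langle p_k,q_l\rangle\ge0,\qquad I_k:=\epsilon\|v_k\|^2-\|e_k\|^2\ge0.\tag{11}$$

For distinct $k,l>N$, direct substitution gives

$$I_{kl}=r^{k+l}c_{l-k}\sum Q_{l-k},\qquad I_{k\star}=I_{\star k}=\tfrac12r^{2k}\sum Q_\infty,\qquad I_k=r^{2k}\sum Q_{\mathcal C}.$$

These are positive, and $I_{kk}=0$. The remaining quantities involve an index at most $N$. They are uniformly bounded, because all the sequences are bounded.

*Step 2: repairing the first rounds.* Add one real coordinate carrying the uncompressed run on $hx^2/2$ from $x_0=1$. In this run, $x_k\to0$. Since $\eta_1\ne0$, the quantities $x_k$ and $v_k$ are polynomials in $h$ of degrees exactly $k$ and $k+1$.

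Avoiding countably many values, choose $h\in(\mu,L)$ so that the $x_k$ are distinct and nonzero, and likewise the $v_k$. This coordinate adds

$$\tfrac12(h-\mu)(L-h)(x_k-x_l)^2\ \text{ to } I_{kl},\qquad \epsilon v_k^2\ \text{ to } I_k,$$

where $x_\star=0$. On the remaining quantities of Step 1, these contributions have a positive infimum. Multiplying the coordinate by a large constant therefore enforces all of (11).

*Step 3: interpolation.* We use the transformation behind smooth convex interpolation (Taylor et al., 2017). For each agent, let

$$\phi(q)=\sup_k\big\{\langle p_k,q\rangle-\tfrac12\langle p_k,q_k\rangle\big\},$$

where the supremum includes $k=\star$. This function is finite and convex, and (11) gives $p_l\in\partial\phi(q_l)$. Define

$$f^{(i)}(x)=\frac\mu2\|x\|^2+\frac1{L-\mu}\min_q\Big\{\phi(q)+\frac12\|(L-\mu)x-q\|^2\Big\}.$$

A Moreau envelope is convex and $1$-smooth, so $f^{(i)}\in\mathcal F_{\mu,L}$. Since $(L-\mu)x_l=p_l+q_l$, the minimum at $x_l$ is attained at $q_l$. Thus $\nabla f^{(i)}(x_l)=g_l^{(i)}$ and $\nabla f^{(i)}(0)=0$.

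Set $\mathcal C(v_k^{(i)})=v_k^{(i)}-e_k^{(i)}$, and let $\mathcal C$ be the identity elsewhere. This map is well defined. Inputs at different times differ in the added coordinate. At a given time, either all agents coincide or their inputs differ in a differential coordinate. By (11), $\mathcal C$ is contractive.

By induction, the method reproduces our sequences on this instance. Its iterates satisfy $\liminf_k r^{-k}\|x_k\|>0$, contradicting $r^2>\rho(K)$. The claim follows.

*Step 4: separation.* Let $\mathcal J$ be the one-point compactification of $\mathbb Z\setminus\{0\}$, together with the isolated index $\mathcal C$. Each mode defines a continuous function $Q$ on $\mathcal J$. Finite sums of these functions form a convex cone. By the claim, this cone is disjoint from the open cone of strictly positive functions.

The Hahn–Banach and Riesz theorems give summable weights $\lambda_j,\lambda_\infty,\nu\ge0$, not all zero, such that every mode satisfies

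$$\sum_j\lambda_jQ_j+\lambda_\infty Q_\infty+\nu Q_{\mathcal C}\le0.$$

The common mode with $(g,e)=(1,0)$ has $Q_{\mathcal C}>0$, so the $\lambda$'s do not all vanish. Normalize their sum to one and set $\pi_j=\lambda_j/c_j$. This gives (10), with $\sum_j\pi_j\le1/c_1<1$.

At a point where $K\ne0$, common modes realize every pair $(p,q)$. So $\nu=0$ would force $M=0$ there, whereas $\operatorname{Re}M>0$. Hence $\nu>0$. ∎

### A.5 Factoring the Multiplier

We use the Wiener–Hopf factorization for killed random walks (Feller, 1971, Section XVIII.3). It states that if $\pi_j\ge0$ and $\sum_{j\in\mathbb Z}\pi_j<1$, then for $|u|=1$,

$$1-\sum_j\pi_ju^j=c\Big(1-\sum_{j\ge1}\pi_j^-u^{-j}\Big)\Big(1-\sum_{j\ge1}\pi^+_ju^{j}\Big),$$

where $c>0$, $\pi_j^\pm\ge0$ and $\sum_j\pi_j^\pm<1$. Thus $M=A\bar B$ on $|\zeta|=r$, with

$$A=c\Big(1-\sum_{j\ge1}\pi_j^-(r/\zeta)^j\Big),\qquad B=1-\sum_{j\ge1}\pi_j^+(r/\zeta)^j .$$

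Both functions are analytic inside $\Omega$. They are continuous and have positive real part on all of $\Omega$.

**Lemma A.3.** *Every real common mode at a real point $\zeta\ge1$ satisfies*

$$AB\,pq\le\nu(e^2-\epsilon v^2).\tag{12}$$

*Moreover, for $\omega\in\{\omega_0,\omega_1\}$ and $W:=(AB)[\omega]/(AB)[0]$,*

$$\kappa\le4\ell^2,\qquad\kappa\le4\ell W,\qquad\kappa W\le4\ell^3.\tag{13}$$

*Proof.* Throughout $\Omega$, common modes are parametrized by $(p,e)$:

$$q=-Gp+(G-1)\beta e,\qquad v=\gamma S_\mu p+\Theta_\mu e.\tag{14}$$

Let $P=AG/B$. Taking $(p,e)=(1,0)$ in (10) shows that $\operatorname{Re}(MG)=|B|^2\operatorname{Re}P\ge0$ on the circle.

We extend this inequality to $\Omega$. With principal arguments, $\psi=\arg A-\arg B+\arg G$ is harmonic inside $\Omega$. On the circle, $\operatorname{Re}M>0$ gives $|\arg A-\arg B|<\pi/2$, so $|\psi|<3\pi/2$. Together with $\operatorname{Re}P\ge0$, this forces $|\psi|\le\pi/2$ there. The maximum principle gives $\operatorname{Re}P\ge0$ on $\Omega$.

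Now fix a common mode at some point of $\Omega$. By (14),

$$Aq-Bp=-B(1+P)p+A(G-1)\beta e,$$

and $B(1+P)$ has no zeros. Holding $e$ and $Aq-Bp$ constant therefore extends the mode to an analytic family of modes on $\Omega$. Along this family, the function

$$\tfrac14|Aq+Bp|^2+\nu\epsilon|v|^2-\tfrac14|Aq-Bp|^2-\nu|e|^2$$

is subharmonic. On the circle it equals the left side of (10). It is therefore nonpositive on $\Omega$, which proves (12).

As functions of $r/\zeta\in[0,1]$, both $A$ and $B$ are positive, nonincreasing and concave. Hence

$$A_*:=\frac{A[\omega]}{A[0]}\le\frac{1-r(1-\omega)}{1-r}\le\ell,\qquad B_*:=\frac{B[\omega]}{B[0]}\ge1 .$$

Apply (7) to $P$, using $G[0]=\kappa$ and $G[\omega]\le2$. This gives $\kappa B_*\le4\ell A_*$. Since $W=A_*B_*$, the three inequalities in (13) follow. ∎

### A.6 Lower Bounds in Theorems 3.1 and 3.2

We prove

$$\text{EF21:}\quad\frac1\tau\ge\frac{(\epsilon\kappa^2)^{1/3}}{28\,\delta},\qquad\qquad\text{EF with }n\ge2:\quad\frac1\tau\ge\frac{\sqrt\epsilon\,\kappa^{3/4}}{72\,\delta}.\tag{15}$$

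For $\kappa<16$, both follow from (9). Assume $\kappa\ge16$.

**EF21.** At $\zeta=1$, which is a pole of $K$, take $g=e=1$ and $x=1/(2\mu)$. Then $v=1$ and $pq=(\kappa-2)/4\ge\kappa/8$. By (12),

$$(AB)[0]\le\frac{8\nu(1-\epsilon)}\kappa .$$

At $\omega_1$, take $e=\epsilon$ and $d=(1-\epsilon)/\omega_1\le2$, with $g=d+e$ and $x=-Kd$. Then $v=1$. Since $|LK|\le1$, we have $|p|,|q|\le5$. By (12),

$$(AB)[\omega_1]\ge\frac{\nu\epsilon(1-\epsilon)}{25}.$$

Thus $W\ge\epsilon\kappa/200$. By (13),

$$\epsilon\kappa^2\le800\,\ell^3\le800\,(3\delta/\tau)^3,$$

which gives the first bound in (15).

**EF with $n\ge2$.** On the circle, take the differential mode with $g=1-\epsilon$ and $e=\epsilon\zeta$. It has $v=1$ and $\bar pq=-(1-\epsilon)^2$. By (10), $|AB|\ge\operatorname{Re}M\ge\nu\epsilon/(1-\epsilon)$ there. Since $AB$ has no zeros, the minimum modulus principle gives

$$(AB)[0]\ge\frac{\nu\epsilon}{1-\epsilon}\ge\frac{\nu\epsilon}{2\delta}.$$

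At $\omega=\omega_0$, where $K=1/L$, take the common mode with $e=1$, $g=\omega/4$ and $x=3\omega/(4L)$. Then $q=\omega/2$, $p\ge\omega/8$ and $v=1-3\omega/4$. Also, $e^2-\epsilon v^2\le2\delta+3\omega/2\le5\delta$. By (12),

$$(AB)[\omega]\le\frac{80\nu\delta}{\omega^2},\qquad\text{so}\qquad W\le\frac{160\,\delta^2}{\epsilon\omega^2}.$$

By (13), $\ell\ge\sqrt\kappa/2\ge2$, and so $\omega=\tau(\ell-1)\ge\tau\ell/2$. Therefore

$$\kappa\le4\ell W\le\frac{2560\,\delta^2}{\epsilon\tau^2\ell}\le\frac{5120\,\delta^2}{\epsilon\tau^2\sqrt\kappa},$$

which gives the second bound in (15).

In both cases, (9) and (15) yield

$$\frac1\tau\ge\frac{\sqrt\kappa\,\max\{1,(\epsilon\sqrt\kappa)^\theta\}}{72\,\delta}\ge\frac{\Psi_\theta}{102\,\delta},$$

with $\theta=1/3$ for EF21 and $\theta=1/2$ for EF. Letting $r\downarrow\sqrt{\rho(K)}$ completes both proofs. ∎

### A.7 Proof of Proposition 2.1

The server (1) has

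$$K=\frac{\eta\,(\zeta+m'(\zeta-1))}{(\zeta-1)(\zeta-m)}.$$

Fix $h\in[\mu,L]$ and let $H=(h-\mu)(L-h)$. On $|\zeta|=r$, consider two modes:

- the common mode with $e=1$ and $g=hx$, for which $x=\beta KS_h$ and $\bar pq=H|x|^2$;
- a differential mode with $e=0$ and $|g|^2=H|\beta KS_h|^2$.

Adding (10) for these modes cancels the terms containing $M$ and gives

$$\sqrt{\epsilon H}\,\big|(1-1/\zeta)KS_h\big|\le1.\tag{16}$$

By Lemma A.1 and the maximum principle, (16) also holds on the unit circle. Here

$$(1-1/\zeta)KS_h=\frac{\eta(\zeta-1)\big(1+m'(1-1/\zeta)\big)}{\chi_h(\zeta)},\qquad\chi_h(\zeta)=\zeta^2-a_1\zeta+a_0,$$

where $a_0=m-h\eta m'$ and $a_1=1+m-h\eta(1+m')$.

The numerator and denominator of $K$ have no common nonzero root. By Lemma A.1, the roots of $\chi_h$ therefore have modulus less than $r$, so $|a_1|<1+a_0$.

Choose $\zeta=\exp(\mathrm i\varphi)$ with $\varphi\in(0,\pi)$ and $(1+a_0)\cos\varphi=a_1$. Then

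$$|\chi_h(\zeta)|=(1-a_0)\sin\varphi\le(1-a_0)|\zeta-1|,\qquad |1+m'(1-1/\zeta)|\ge1.$$

With $Z=(1-m)/\eta+\mu m'$, inequality (16) gives

$$\sqrt{\epsilon H}\le\frac{1-a_0}\eta\le Z+h-\mu .$$

Taking $h=\mu+\epsilon(L-\mu)/4$ yields $Z\ge\frac{\sqrt3-1}4\,\epsilon(L-\mu)\ge\epsilon(L-\mu)/6$.

Finally, let $\zeta_1,\zeta_2$ be the roots of $\chi_\mu$. Since $\chi_\mu(1)=\eta\mu$,

$$\frac{\epsilon(\kappa-1)}6\le\frac Z\mu=\frac{1-\zeta_1\zeta_2}{(1-\zeta_1)(1-\zeta_2)}=\frac1{1-\zeta_1}+\frac1{1-\zeta_2}-1\le\frac2\tau .$$

Letting $r\downarrow\sqrt{\rho(K)}$ proves the proposition. ∎
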